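# Prediction-Powered AutoEval That Never Stops Later and Has Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An automated judge can reduce the number of human labels needed to certify that a model's risk is below a target. Park, Zecchin and Simeone showed that their test, R-AutoEval+, needs no more labels than the test that ignores the judge. Their guarantee covers the leading term of the expected sample size as the error level $\delta$ tends to zero.

We give a test with an exact guarantee. Take as baseline any one of R-Eval, R-AutoEval and R-AutoEval+, run with universal-portfolio bets. For every $\delta\le 1/2$, our test has error at most $\delta$ and stops no later than the baseline on every data sequence. Its expected sample size also attains, to leading order, the lower bound for all reliable tests. This leading term is strictly smaller than that of R-AutoEval+ whenever any test can improve on the labeled-only leading term.

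The main tool is a strict form of Ville's inequality: a universal portfolio leaves unspent a fraction of its error budget that is bounded below independently of $\delta$. We estimate this fraction from the data and use it as the initial capital of a second test.

## 1 Introduction

### 1.1 Context and Motivation

Human labels are the expensive part of model evaluation. Predictions from an autoevaluator, such as a large language model acting as a judge, are cheap but may be biased.

Three betting tests control the probability of certifying a model whose risk is too high. R-Eval [2] uses human labels only. R-AutoEval [3] adds the judge's predictions on unlabeled inputs and corrects their bias. R-AutoEval+ [1] mixes several levels of reliance on the judge, using the correction of PPI++ [4].

The purpose of R-AutoEval+ is that consulting a poor judge should do no harm. Its efficiency theorem compares leading coefficients as $\delta\to0$, and its authors list the restriction to small $\delta$ as a limitation. At a fixed level, mixing has a cost, because capital assigned to the judge is taken from R-Eval. A related finite-sample cost is known for PPI++ estimation [11].

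Later work identifies the best leading coefficient for general sequential testing problems [7, 8, 9], and for adaptive labeling with additive corrections [10]. These results do not say that an optimal test is as good as a given baseline at the level actually used. We show that asymptotic optimality and an exact guarantee of no harm can hold together.

### 1.2 Overview of the Main Results

Let $P$ be the joint law of an input $X$ and the loss $\ell\in[0,1]$, and let $R(P)=\mathbb E_P[\ell]$ be the risk. The target risk is $\alpha\in(0,1)$. Each labeled example comes with $r\ge1$ unlabeled inputs. Write $n_{\min}(\delta)$ for the expected number of labels used before certification. For $R(P)<\alpha$, define

$$
I=\inf_{Q:\,R(Q)\ge\alpha}\big\{\mathrm{KL}(P\|Q)+r\,\mathrm{KL}(P_X\|Q_X)\big\}. \tag{1}
$$

We call our test D-AutoEval, for *dominating* autoevaluation.

**Theorem 1 (Informal).** *Choose R-Eval, R-AutoEval or R-AutoEval+, with universal-portfolio bets, as the baseline. For every $\delta\le1/2$ and every autoevaluator, D-AutoEval has error at most $\delta$ and never uses more labels than the baseline. Moreover,*

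$$
n_{\min}^{\text{D-AutoEval}}(\delta)=(1+o(1))\frac{\log(1/\delta)}{I}\qquad(\delta\to0),
$$

*whereas every reliable test has $n_{\min}(\delta)\ge\log(1/\delta)/I$.*

With R-Eval as the baseline, the judge never costs an extra label. With R-AutoEval+ as the baseline, the test of [1] is matched or improved on every data sequence. In both cases the leading coefficient of [1] is replaced by the optimal one, which can be smaller by a factor of $1+r$.

The central new step is Theorem 3, a uniform lower bound on the error budget that the baseline leaves unspent. Its constants are very conservative, so our contribution is theoretical.

## 2 Preliminaries: R-Eval, R-AutoEval and R-AutoEval+

This section fixes the model and writes the three existing tests in a common form. Appendix A discusses further related work.

### 2.1 Testing-By-Betting

Inputs lie in a standard Borel space $\mathcal X$. The loss predicted by the autoevaluator is a known measurable function $z:\mathcal X\to[0,1]$. If only the judge's verdict is to be used, one takes $X$ to be that verdict.

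The data are i.i.d. *rounds* $O_1,O_2,\dots$, distributed as

$$
O=(X,\ell,\tilde X_1,\dots,\tilde X_r).
$$

Here $(X,\ell)\sim P$, and the $\tilde X_j\sim P_X$ are drawn independently. The law $P$ on $\mathcal X\times[0,1]$ is unrestricted.

A test is a stopping time $\tau$, at which the model is certified. A law $Q$ is *null* if $R(Q)\ge\alpha$. The test is *reliable* at level $\delta$ if

$$
\Pr\nolimits_Q[\tau<\infty]\le\delta\quad\text{for every null }Q.
$$

Requiring this only for $R(Q)>\alpha$, as in [1], is equivalent: add a small mass at $\ell=1$ and pass to the limit at each finite horizon. For $R(P)<\alpha$, the sample complexity is $n_{\min}(\delta)=\mathbb E_P[\tau]$. We write $\Delta=\alpha-R(P)$ and $\Lambda=\log(1/\delta)$.

A *bet* is a nonnegative function of one round with expectation at most one under every null law. Running products of a bet, and mixtures of such products, are nonnegative supermartingales starting at one. By Ville's inequality, they reach $1/\delta$ with probability at most $\delta$.

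### 2.2 The Baselines

Set

$$
\xi=\alpha-\ell,\qquad \zeta=z(X)-\frac1r\sum_{j=1}^r z(\tilde X_j),\qquad e_\theta(O)=1+\lambda(\xi+\rho\zeta),
$$

where $\theta=(\lambda,\rho)$ ranges over $\Theta=\{0\le\rho\le1,\ 0\le\lambda\le1/(1+\rho-\alpha)\}$. Each $e_\theta$ is a bet, and $\rho$ measures its reliance on the judge. For a probability measure $\Pi$ on $\Theta$, define

$$
E_n=\int\prod_{i=1}^n e_\theta(O_i)\,\Pi(d\theta),\qquad \tau^{\rm base}=\inf\{n:E_n\ge1/\delta\}. \tag{2}
$$

With universal-portfolio bets [5], all three tests have this form. R-Eval has $\rho=0$ and R-AutoEval has $\rho=1$. R-AutoEval+ gives weights $w_{s,0}>0$ to factors $0=\rho_1<\dots<\rho_S=1$; see the proof of Lemma 1 in [1].

We need one property of the prior.

**(A)** For some $\rho_0\in[0,1]$ and $\kappa\in(0,1]$, the measure $\Pi$ is at least $\kappa$ times Lebesgue measure on $[0,1/2]\times\{\rho_0\}$.

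For uniform or arcsine portfolio priors, (A) holds with $\rho_0=\rho_s$ and $\kappa=w_{s,0}(1-\alpha)/2$, for any $s$. For R-Eval and R-AutoEval the weight is one.

Let $g(\rho)=\max_\lambda\mathbb E_P[\log e_{\lambda,\rho}]$. This is positive when $\Delta>0$, since the derivative at $\lambda=0$ equals $\Delta$. The result that we improve is the following.

**Theorem 2 ([1, Theorem 3]).** *Suppose that, for each $\rho_s$, the betting strategy has sublinear regret against the best constant bet, and that the logarithm of this bet has a finite moment of some order above two. Then*

$$
\limsup_{\delta\to0}\frac{n_{\min}^{\text{R-AutoEval+}}(\delta)}{\Lambda}\le\frac1{\max_s g(\rho_s)}.
$$

## 3 D-AutoEval: AutoEval with Exact Dominance and Optimal Efficiency

D-AutoEval runs the baseline at its full level $\delta$ and runs a second test alongside it. The second test is paid for by the error that the baseline does not use.

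### 3.1 Unspent Error and Seed Capital

Define

$$
u(Q)=\mathbb E_Q[(\alpha-\ell)^+],\qquad c_0=\frac{\kappa(1-\alpha)}{800(1+r)}.
$$

**Theorem 3 (Unspent error of universal portfolios).** *Assume (A). For every $\delta\in(0,1/2]$ and every null law $Q$,*

$$
\Pr\nolimits_Q[\tau^{\rm base}<\infty]\le\delta\Big(1-\big(c_0\,u(Q)\big)^{205}\Big).
$$

*Proof.* See Appendix C.1. ∎

No non-lattice assumption is made, so binary losses are covered.

The unspent fraction depends on the unknown $Q$, and Section 4 shows that it can be arbitrarily small. We therefore build an estimate whose expectation does not exceed it.

Split the first rounds into 205 consecutive stages. Stage $j$ has length $T_j$, the first $i\ge1$ such that the $i$-th round of that stage has $\xi\ge1/i$. Define

$$
\sigma=\sum_{j=1}^{205}T_j,\qquad \Gamma=\prod_{j=1}^{205}\frac{c_0}{2T_j^3}, \tag{3}
$$

with $\sigma=\infty$ and $\Gamma=0$ if some stage never ends. We call $\Gamma$ the *seed capital*.

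Markov's inequality gives $\Pr_Q[T_1=i]\le i\,u(Q)$. Hence $\mathbb E_Q[1/(2T_1^3)]\le u(Q)\sum_i 1/(2i^2)\le u(Q)$. The stages use fresh rounds, so

$$
\mathbb E_Q[\Gamma]\le\big(c_0\,u(Q)\big)^{205}. \tag{4}
$$

### 3.2 Product Bets and E-Values

The second test corrects the judge multiplicatively. For $t\in[0,1]$ and measurable $h:\mathcal X\to[0,1]$, let

$$
a(x,\ell)=(1+r)\Big[t\,\frac{1-\ell}{1-\alpha}+(1-t)\big(1-h(x)\big)\Big],\qquad b(x)=\frac{1+r}{r}(1-t)h(x),
$$

and

$$
F_{t,h}(O)=a(X,\ell)\prod_{j=1}^r b(\tilde X_j). \tag{5}
$$

Under a null law, $\mathbb E[a]+r\,\mathbb E[b]\le1+r$. The arithmetic–geometric mean inequality then gives $\mathbb E[F_{t,h}]=\mathbb E[a]\,\mathbb E[b]^r\le1$, so $F_{t,h}$ is a bet. This way of validating a product follows Turner, Ly and Grünwald [14]. Note also that $F_{t,h}\le\bar F:=\mathrm e\,(1+r)/(1-\alpha)$.

**Lemma 1 (A product bet is optimal).** *Let $R(P)<\alpha$. There are a law $Q^\star$ with risk $\alpha$ and a bet $F^\star$ of the form (5), with $t<1$, such that $F^\star$ is the likelihood ratio of one round under $P$ against $Q^\star$. Moreover:*

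1. *$\mathbb E_P[\log F^\star]=I$.*
2. *Every bet $F$ has $\mathbb E_P[\log F]\le I$, with equality only if $F=F^\star$ almost surely under $P$.*
3. *$g(0)\le I\le\min\{(1+r)g(0),\ \Delta/(1-\alpha)\}$.*

*Proof.* See Appendix C.2. ∎

To learn $F^\star$, fix successively finer partitions $\mathcal P_1,\mathcal P_2,\dots$ that generate the $\sigma$-field of $\mathcal X$, where $\mathcal P_k$ has at most $k$ cells. Repetitions are allowed.

Let $\mathcal G_{k,m}$ be the finite set of pairs $(t,h)$ in which $h$ is constant on the cells of $\mathcal P_k$, and both $t$ and $h$ take values in $\{0,1/m,\dots,1\}$. The second test starts after round $\sigma$ and uses the e-values

$$
W_n=\sum_{k\ge1}\sum_{m\ge2}\frac{1}{k(k+1)\,m(m-1)\,|\mathcal G_{k,m}|}\sum_{(t,h)\in\mathcal G_{k,m}}\ \prod_{i=1}^nF_{t,h}(O_{\sigma+i}). \tag{6}
$$

The weights in (6) sum to one. D-AutoEval stops at

$$
\tau^{\rm D}=\min\{\tau^{\rm base},\tau^{\rm aux}\},\qquad \tau^{\rm aux}=\sigma+\inf\{n\ge1:\Gamma W_n\ge1/\delta\}. \tag{7}
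$$

Both thresholds are $1/\delta$. Appendix B summarizes the procedure.

### 3.3 Sample Efficiency Guarantees

Let $I_k$ be the supremum of $\mathbb E_P[\log F_{t,h}]$ over all $t$ and all $h$ that are constant on the cells of $\mathcal P_k$.

**Theorem 4 (Reliability, dominance and sample complexity).** *Assume (A), and let $\delta\in(0,1/2]$.*

1. *D-AutoEval is reliable at level $\delta$.*
2. *On every data sequence, $\tau^{\rm D}\le\tau^{\rm base}$.*
3. *There is a constant $C$, depending only on $\alpha$ and $\kappa$, such that for every $P$ with $R(P)<\alpha$ and every $k\ge1$,*
$$
\mathbb E_P[\tau^{\rm D}]\le\frac{\Lambda+Ck\log(2+r\Lambda/I_k)}{I_k}. \tag{8}
$$
*Furthermore, $0<g(0)\le I_k\uparrow I$.*
4. *Every test $\tau$ that is reliable at level $\delta$ has $\mathbb E_P[\tau]\ge\Lambda/I$. Consequently,*
$$
\lim_{\delta\to0}\frac{\mathbb E_P[\tau^{\rm D}]}{\Lambda}=\frac1I .
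$$

*Proof.* See Appendix C.3. ∎

Part 2 also covers a fixed labeling budget. For every $n$, each data set of size $n$ on which the baseline certifies is one on which D-AutoEval certifies. Model selection by Bonferroni correction or fixed-sequence testing therefore returns a superset of the baseline's selection, with the same family-wise error guarantee.

If $\mathcal X$ is finite, then $I_k=I$ for some $k$. In that case, (8) is within $O(\log\log(1/\delta))$ of the lower bound.

We next compare the leading coefficient with that of Theorem 2.

**Proposition 1 (Strict improvement).** *Let $R(P)<\alpha$.*

1. *If $z(X)$ is not almost surely constant, then $g(\rho)<I$ for every $\rho\in(0,1]$.*
2. *If $g(0)<I$, then $\max_s g(\rho_s)<I$.*
3. *Every baseline (2) supported on the factors $\rho_1,\dots,\rho_S$ satisfies*
$$
\liminf_{\delta\to0}\frac{\mathbb E_P[\tau^{\rm base}]}{\Lambda}\ge\frac1{\max_s g(\rho_s)}.
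$$

*Proof.* See Appendix C.4. ∎

There are thus two cases. If $g(0)=I$, no reliable test improves on the leading coefficient of R-Eval. Otherwise, D-AutoEval has a strictly smaller leading coefficient than R-Eval, R-AutoEval and R-AutoEval+, for any finite set of factors.

**Example 1.** Under $P$, let $X=\ell\in\{0,1\}$ have mean $R$, where $0<R<\alpha\le(1+r)R/(r+R)$. Then $g(0)$ is the Bernoulli divergence $\mathrm{kl}(R,\alpha)$. Take

$$
t=1-\frac R\alpha,\qquad h(1)=\frac r{1+r},\qquad h(0)=\frac r{1+r}\cdot\frac{\alpha(1-R)}{R(1-\alpha)}\le1.
$$

Both $a(x,x)$ and $b(x)$ equal the likelihood ratio of Bernoulli$(R)$ against Bernoulli$(\alpha)$. Lemma 1 gives $I=(1+r)g(0)$.

Suppose that the judge is always wrong, so $z(x)=1-x$. Then $0\le\mathbb E_P[e_{\lambda,\rho}\mid\ell]\le1+\lambda(1+\rho)\xi$. The right side is a bet of R-Eval, so Jensen's inequality gives $g(\rho)\le g(0)$. D-AutoEval therefore improves the leading coefficient of R-AutoEval+ by exactly the factor $1+r$. By Lemma 1, no larger factor is possible.

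## 4 Limits of Exact Dominance

Theorem 4 dominates one baseline at a time, and it requires that baseline to mix over bets. Neither restriction can simply be dropped.

**Proposition 2.**

1. *Suppose that $z$ is not constant, and use uniform or arcsine portfolio priors. For no $\delta\in(0,1)$ is there a reliable test that stops no later than both R-Eval and R-AutoEval on every data sequence. The same holds with R-AutoEval+ in place of R-AutoEval.*
2. *Let $\alpha=2/3$ and $\delta=2^{-j}$ for an integer $j\ge1$. Let $P$ have binary loss and risk $1/3$. Take as baseline R-Eval with the constant bet $\lambda=3/2$, which attains $g(0)$. Every reliable test that never stops later than this baseline coincides with it almost surely under $P$.*

*Proof.* See Appendix C.5. ∎

By part 1, R-AutoEval+ itself stops later than R-Eval on some data sequences. The proof also gives null laws, with $u(Q)$ arbitrarily small, under which R-Eval leaves a fraction at most $2u(Q)/(1-\alpha)$ unspent. So the gain in Theorem 3 must vanish with $u(Q)$.

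In part 2, the baseline satisfies the regret and moment conditions of Theorem 2 for the given $P$. Even so, a test that dominates it gains nothing from the judge.

## 5 Conclusion and Further Discussions

An autoevaluator can be added to a universal-portfolio test without raising the error level and without ever delaying certification. The resulting test has the optimal leading term for every loss distribution and every judge.

The result has three limitations.

1. The seed capital is tiny. At conventional levels, the second test should be expected to stop long after the baseline. We claim no practical gain at those levels and report no experiments.
2. Assumption (A) covers the exact universal portfolio. It does not cover its grid approximation or the plug-in bets of [2].
3. The best exponent in Theorem 3 lies between 1 and 205, and we have not determined it.

Parts 1 and 2 of Theorem 4 use only that $W_n$ is a nonnegative supermartingale starting at one. Any other betting test for the same null can therefore be attached to the baseline in the same way.

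## References

[1] S. Park, M. Zecchin and O. Simeone. Adaptive prediction-powered AutoEval with reliability and efficiency guarantees. NeurIPS 2025; arXiv:2505.18659.

[2] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

[3] B.-S. Einbinder, L. Ringel and Y. Romano. Semi-supervised risk control via prediction-powered inference. Preprint, 2024.

[4] A. Angelopoulos, J. Duchi and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

[5] T. Cover. Universal portfolios. *Mathematical Finance*, 1991.

[6] I. Waudby-Smith, R. Sandoval and M. Jordan. Universal log-optimality for general classes of e-processes and sequential hypothesis tests. arXiv:2504.02818.

[7] S. Agrawal, A. Ram and A. Ramdas. On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952.

[8] A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

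[9] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

[10] D. Zhou, J. Xie and Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416.

[11] P. Mani, P. Xu, Z. Lipton and M. Oberst. No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.

[12] L. Fischer and A. Ramdas. Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. *IEEE Trans. Inf. Theory* 72(4), 2026.

[13] V. H. de la Peña, M. Klass, V. K. de la Peña, A. Ly, L. Neishloss and F. Lin. The exact Ville identity with applications to e-values. arXiv:2607.04620.

[14] R. Turner, A. Ly and P. Grünwald. Generic e-variables for exact sequential k-sample tests that allow for optional stopping. arXiv:2106.02693.

[15] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT 2010.

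[16] Y. Tenzer, E. Tolochinsky and Y. Romano. Semi-supervised hypothesis testing by betting on predictions. arXiv:2605.28533.

[17] W. Brannath and L. Fischer. Anytime-valid testing with e-values and confirmatory adaptive designs. arXiv:2606.00878.

[18] H. Wang, S. Agrawal and A. Ramdas. Almost sure null bankruptcy of testing-by-betting strategies. arXiv:2602.08888.

## Appendix A. Further Related Work

**Overshoot.** The closest precedent for exact dominance is the work of Fischer and Ramdas [12]. They use the overshoot of a test martingale to enlarge its factors, which gives a test that stops no later. Brannath and Fischer [17] improve e-value tests through combination tests. The decomposition of the gap in Ville's inequality into overshoot and retained wealth appears in [13], and identity (10) below is a version of it. Our additions are a lower bound on this gap that is uniform in $\delta$, and its use to finance a different test with a higher growth rate.

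**Optimal stopping times.** Theorem 2 builds on the analysis of portfolio bets in [6]. The best leading coefficient for a general null, and conditions under which one test attains it against a class of alternatives, are given in [7, 8, 9]. Lemma 1 evaluates this coefficient for autoevaluation and exhibits a bet that attains it. Placing extra null mass at the endpoint $\ell=1$ follows Honda and Takemura [15]. The lower bound in Theorem 4 is Wald's change-of-measure argument.

**Other uses of predictions.** Zhou, Xie and Liu [10] choose which inputs to label and prove optimality among tests that bet on the additively corrected estimate. Tenzer, Tolochinsky and Romano [16] bet on predictions under label-shift or concept-shift assumptions. We keep the passive, distribution-free model of [1].

## Appendix B. Algorithm

The inputs are $\alpha$, $\delta$, a baseline satisfying (A), and the partitions $\mathcal P_k$. At each round:

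1. Update the baseline e-value (2). Certify if it is at least $1/\delta$.
2. If the 205 stages are not yet complete, assign the round to the current stage. When the last stage ends, compute $\Gamma$ from (3).
3. If the stages were completed at an earlier round, update $W$ by (6). Certify if $\Gamma W\ge1/\delta$.

For fixed $k$, $m$ and $t$, the sum over $h$ in (6) factorizes over the cells of $\mathcal P_k$. Dropping terms from (6) preserves both reliability and dominance.

## Appendix C. Proofs

### C.1 Proof of Theorem 3

#### C.1.1 Proof sketch

Ville's inequality is tight only if the wealth lands exactly on the threshold. Two wealth processes that differ by much less than one step cannot both do so. When the larger one crosses, either it overshoots, or the smaller one is left so close that it can overshoot at the next step.

We obtain such processes by inserting into the data a block of rounds whose observations nearly cancel. Its effect on the wealth is small, but strict concavity in $\lambda$ prevents it from vanishing. In a long sequence, the insertion changes probabilities by at most a constant factor. The overshoot can therefore be charged to the original test.

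#### C.1.2 Useful properties

Replacing $\ell$ by $\ell\alpha/R(Q)$ decreases neither $E_n$ nor $u(Q)$. We may therefore assume that $R(Q)=\alpha$, so that $\mathbb E[e_\theta]=1$ for all $\theta$. We may also assume that $u=u(Q)>0$, since otherwise the claim is Ville's inequality. Throughout Appendix C.1, rounds are drawn under $Q$.

Set

$$
\beta=\frac u{1+r},\quad K=\frac3{1-\alpha},\quad M=\Big\lceil\frac{256K}{\kappa\beta}\Big\rceil,\quad \eta=M^{-5},\quad N=M^{40}.
$$

Then $M\le1/(c_0u)$ and $\kappa\beta\ge768/M$. We have $|\xi|,|\zeta|\le1$ and $e_\theta\le K$. Since $u=\mathbb E[\xi^-]\le1-\alpha$, we also have $\lambda\beta\le1$ on $\Theta$.

**Step size.** For every $\rho\in[0,1]$,

$$
\mathbb E[(\xi+\rho\zeta)^+]=\tfrac12\,\mathbb E|\xi+\rho\zeta|\ge\beta. \tag{9}
$$

To see this, attach hidden losses to the unlabeled inputs, giving $1+r$ i.i.d. labeled points. Form $\xi+\rho\zeta$ with each point in turn playing the labeled role. These $1+r$ variables have the same law, and their $\zeta$ terms sum to zero. Hence

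$$
(1+r)\,\mathbb E|\xi+\rho\zeta|\ge\mathbb E|\xi_0+\dots+\xi_r|\ge\mathbb E|\xi_0|=2u.
$$

**Unspent error.** For a finite measure $\nu$ on $\Theta$, write $|\nu|$ for its mass and let $\nu_n(d\theta)=\prod_{i\le n}e_\theta(O_i)\,\nu(d\theta)$. Define

$$
\tau_\nu=\inf\{n\ge0:|\nu_n|\ge1\},\qquad U(\nu)=|\nu|-\Pr[\tau_\nu<\infty].
$$

Ville's inequality gives $U\ge0$, and $U(\nu)=|\nu|-1$ when $|\nu|\ge1$. It suffices to prove that $U(\delta\Pi)\ge\delta M^{-205}$.

Let $\Pr_\theta$ be the law of i.i.d. rounds whose density with respect to the original law of a round is $e_\theta$. For a stopping time $T$ and a bounded function $f$, Fubini's theorem gives

$$
\mathbb E\Big[\int f\,d\nu_T;\ T<\infty\Big]=\int f(\theta)\Pr\nolimits_\theta[T<\infty]\,\nu(d\theta).
$$

If $T\le\tau_\nu$, this formula with $f=1$ and the strong Markov property give

$$
U(\nu)=\mathbb E[U(\nu_T);\,T<\infty]+\int\Pr\nolimits_\theta[T=\infty]\,\nu(d\theta). \tag{10}
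$$

Taking $T=\min\{n,\tau_\nu\}$ yields

$$
U(\nu)\ge\mathbb E[U(\nu_n);\,\tau_\nu>n]. \tag{11}
$$

Next, $|\nu_1|-|\nu|=(\xi+\bar\rho\zeta)\int\lambda\,d\nu$ for some $\bar\rho\in[0,1]$ that depends only on $\nu$. For $|\nu|<1$, take $T=1$ in (10) and use (9):

$$
U(\nu)\ge\mathbb E[(|\nu_1|-1)^+]\ge\beta\int\lambda\,d\nu-(1-|\nu|). \tag{12}
$$

**Lemma 2 (Comparison of two portfolios).** *For bounded measurable $\phi,\phi':\Theta\to[0,\infty)$,*

$$
U(\phi\nu)+U(\phi'\nu)\ge\int\min\{\phi-\phi',\ \beta\lambda\phi'-(\phi-\phi')\}\,d\nu .
$$

*Proof.* Let $f$ be the integrand and let $T=\min\{\tau_{\phi\nu},\tau_{\phi'\nu}\}$. On $\{T<\infty\}$, put $d=\int(\phi-\phi')\,d\nu_T$. We claim that $U(\phi\nu_T)+U(\phi'\nu_T)\ge\int f\,d\nu_T$. There are three cases.

- If $d\le0$, then $\int f\,d\nu_T\le d\le0$.
- If $d>0$ and $|\phi'\nu_T|\ge1$, then $U(\phi\nu_T)=|\phi\nu_T|-1\ge d\ge\int f\,d\nu_T$.
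- If $d>0$ and $|\phi'\nu_T|<1$, then $|\phi\nu_T|\ge1$, so $1-|\phi'\nu_T|\le d$. By (12), $U(\phi'\nu_T)\ge\beta\int\lambda\phi'\,d\nu_T-d\ge\int f\,d\nu_T$.

Now apply (10) to $\phi\nu$ and to $\phi'\nu$, and add. The result is at least

$$
\int f\,\Pr\nolimits_\theta[T<\infty]\,d\nu+\int(\phi+\phi')\Pr\nolimits_\theta[T=\infty]\,d\nu.
$$

Since $f\le\phi+\phi'$, this is at least $\int f\,d\nu$. ∎

**Lemma 3 (A nearly neutral block).** *There are at most four disjoint events $A_j$ for one round, with probabilities $p_j\ge M^{-15}/4$, and integers $k_j\ge0$ with $1\le\sum_jk_j\le M^4$, such that the following holds. Let the block $B$ consist of independent rounds, of which $k_j$ are drawn conditionally on $A_j$. Put $\phi_B(\theta)=\prod_{O\in B}e_\theta(O)$ and $\bar\phi=\mathbb E[\phi_B]$. Then*

$$
\phi_B\le \mathrm e^{1/16}\ \text{ on }\Theta,\qquad |1-\phi_B|\le\beta\lambda/4\ \text{ for }\lambda\le\eta, \tag{13}
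$$

*and*

$$
\kappa\int_0^{1/(8N)}\big(1-\bar\phi(\lambda,\rho_0)\big)^2d\lambda\ge6M^{-204}. \tag{14}
$$

*Proof.* Partition the range $[-1,1]^2$ of $V=(\xi,\zeta)$ into $4\eta^{-2}$ squares of side $\eta$. Discard the squares of probability below $\eta^3/4$. Their total probability is at most $\eta$.

For each remaining square $j$, let $A_j$ be the event that $V$ lies in it. Set $v_j=\mathbb E[V\mid A_j]$ and $x_j=\mathbb E[\xi+\rho_0\zeta\mid A_j]$. Let $\pi_j$ be the probabilities of these squares, normalized to sum to one. From $\mathbb E[V]=0$ and (9),

$$
\Big\|\sum_j\pi_jv_j\Big\|_\infty\le2\eta,\qquad \sum_j\pi_j|x_j|\ge2\beta-4\eta\ge\beta .
$$

Apply Carathéodory's theorem to the points $(v_j,|x_j|)\in\mathbb R^3$. It lets us replace $\pi$ by a probability vector on at most four squares, keeping both sums unchanged.

Dirichlet's simultaneous approximation theorem gives an integer $1\le q\le M^4$ and integers $k_j$ with $|q\pi_j-k_j|\le1/M$. Since $M>4$, we have $k_j\ge0$ and $\sum_jk_j=q$. Also $\sum_jk_j|x_j|\ge q\beta-8/M\ge q\beta/2$. So some $j$ has $k_j\ge1$ and $|x_j|\ge\beta/2$.

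Every realization of $B$ satisfies $\|\sum_BV\|_\infty\le q\eta+4/M+2q\eta\le7/M$. Hence, for every $\rho\in[0,1]$,

$$
\Big|\sum_B(\xi+\rho\zeta)\Big|\le14/M\le\beta/16.
$$

It follows that $\log\phi_B\le\lambda\beta/16\le1/16$ on $\Theta$. For $\lambda\le\eta$, use $\log(1+y)\ge y-y^2$ on $|y|\le1/2$ to get

$$
\log\phi_B\ge-\lambda\beta/16-4q\lambda^2\ge-\lambda\beta/8.
$$

These bounds imply (13).

For (14), let $\psi(\lambda)=\log\bar\phi(\lambda,\rho_0)=\sum_jk_j\log(1+\lambda x_j)$. On $[0,\eta]$ we have $\psi''\le-\beta^2/16$. By (13), we also have $|1-\bar\phi|\ge|\psi|/2$ there. With $\epsilon=1/(24N)$ and $0\le y\le\epsilon$,

$$
|\psi(y)-2\psi(y+\epsilon)+\psi(y+2\epsilon)|\ge\beta^2\epsilon^2/16 .
$$

By Cauchy–Schwarz, the squares of these three values of $\psi$ sum to at least $\beta^4\epsilon^4/1536$. Integrating over $y$ gives

$$
\int_0^{3\epsilon}(1-\bar\phi)^2d\lambda\ge\frac{\beta^4\epsilon^5}{6144}\ge2\cdot10^{-11}\beta^4M^{-200}.
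$$

Finally, $\kappa\beta^4\ge(768/M)^4\ge3\cdot10^{11}M^{-4}$. ∎

#### C.1.3 Full proof

From now on, $\nu=\delta\Pi$.

**Step 1: a typical event.** Let $G$ be the event on $O_1,\dots,O_{2N}$ that, for all $n\le2N$:

- $|\nu_n|<3/4$;
- the centered partial sums up to round $n$ of $\xi,\zeta,\xi^2,\xi\zeta,\zeta^2$ and of each $\mathbf 1_{A_j}$ are at most $10\sqrt N$ in absolute value.

Since $\delta\le1/2$, Ville's inequality shows that the first condition fails with probability at most $2/3$. By Kolmogorov's maximal inequality, the second fails with probability at most $5/50+4/200$. Thus $\Pr[G]\ge1/5$.

On $G$, for $N\le n\le2N$ and every $\rho$, we have, using (9),

$$
\sum_{i\le n}(\xi_i+\rho\zeta_i)\le20\sqrt N,\qquad \sum_{i\le n}(\xi_i+\rho\zeta_i)^2\ge4\beta^2N-40\sqrt N\ge2\beta^2N .
$$

We combine these bounds with the elementary inequality

$$
\log(1+y)\le y-\frac{y^2}{2K}\qquad(-1\le y\le K-1). \tag{15}
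$$

Since $\beta^2\eta^2\sqrt N/K\ge40$, we obtain for $\lambda>\eta$

$$
\sum_{i\le n}\log e_\theta(O_i)\le20\lambda\sqrt N-\frac{\lambda^2\beta^2N}K\le\sqrt N\Big(20\frac\lambda\eta-40\frac{\lambda^2}{\eta^2}\Big)\le-20\sqrt N .
$$

Therefore, on $G$,

$$
\nu_n(\lambda>\eta)\le\delta\,\mathrm e^{-20M^{20}}\qquad(N\le n\le2N). \tag{16}
$$

**Step 2: four nearby portfolios.** Let $B$ and $B'$ be independent blocks from Lemma 3, independent of the data. Put $\mu=\nu_{2N}$ and

$$
\Sigma=U(\mu)+U(\phi_B\mu)+U(\phi_{B'}\mu)+U(\phi_B\phi_{B'}\mu).
$$

Apply Lemma 2 to $\mu$ twice, with $(\phi,\phi')=(1,\phi_B)$ and with $(\phi,\phi')=(\phi_B\phi_{B'},\phi_{B'})$.

For $\lambda\le\eta$, (13) gives $2(\phi-\phi')\le\beta\lambda\phi'$ in both cases, so the minimum in Lemma 2 equals $\phi-\phi'$. For $\lambda>\eta$, the minimum is at least $(\phi-\phi')-2\phi$. Adding the two bounds and using $2+2\mathrm e^{1/8}\le5$ gives

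$$
\Sigma\ge\int(1-\phi_B)(1-\phi_{B'})\,d\mu-5\mu(\lambda>\eta).
$$

Averaging over $B$ and $B'$ turns the integral into $\int(1-\bar\phi)^2d\mu$.

For $\lambda\le1/(8N)$ we have $\prod_{i\le2N}e_\theta(O_i)\ge(1-2\lambda)^{2N}\ge1/2$. So (A) and (14) give $\int(1-\bar\phi)^2d\mu\ge3\delta M^{-204}$. By (16), $5\mu(\lambda>\eta)\le\delta M^{-204}$ on $G$. Hence

$$
\mathbb E[\Sigma;\,G]\ge\tfrac25\,\delta M^{-204}. \tag{17}
$$

**Step 3: inserting the blocks.** We show that each of the four terms of $\Sigma$ has expectation on $G$ at most $\mathrm e\cdot U(\nu)$.

Fix a term. It involves $m\le2M^4$ extra rounds, of which $k_j'$ are conditioned on $A_j$. Build a sequence of $2N+m$ rounds as follows:

- keep $O_1,\dots,O_N$ first;
- place the extra rounds at uniformly random distinct positions among the last $N+m$;
- fill the remaining positions with $O_{N+1},\dots,O_{2N}$, in order.

Products do not depend on order. So the portfolio at the end of this merged sequence is the argument of $U$ in the chosen term.

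Let $n_j$ count the occurrences of $A_j$ among the last $N+m$ rounds, and write $(n)_k$ for the falling factorial. The events $A_j$ are disjoint. Averaging over the positions therefore shows that the merged sequence has density

$$
D=\frac1{(N+m)_m}\prod_j\frac{(n_j)_{k_j'}}{p_j^{k_j'}}\le\prod_j\Big(\frac{n_j}{Np_j}\Big)^{k_j'}
$$

with respect to $2N+m$ i.i.d. rounds. On $G$,

$$
n_j\le Np_j+20\sqrt N+m\le Np_j(1+88M^{-5}),
$$

so $D\le \mathrm e^{176/M}\le \mathrm e$.

On $G$, the portfolio also stays below mass one along the merged sequence. For the first $N$ rounds, this is part of the definition of $G$. A longer prefix consists of $O_1,\dots,O_n$, for some $N\le n\le2N$, and at most $2M^4$ extra rounds. Each extra round contributes a factor at most $\mathrm e^{2\lambda}$. By (16) and $\lambda\le M$, the mass after this prefix is at most

$$
\int \mathrm e^{4M^4\lambda}d\nu_n\le\tfrac34\,\mathrm e^{4/M}+\mathrm e^{4M^5-20M^{20}}<1 .
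$$

Thus, on $G$, the merged sequence lies in the set where $D\le\mathrm e$ and $\tau_\nu>2N+m$. Since $U\ge0$, the expectation of the chosen term on $G$ is at most

$$
\mathrm e\cdot\mathbb E[U(\nu_{2N+m});\,\tau_\nu>2N+m]\le\mathrm e\cdot U(\nu).
$$

Here the expectation is over i.i.d. rounds, and the last step is (11).

Combining this with (17) gives $4\mathrm e\cdot U(\nu)\ge\frac25\delta M^{-204}$. Since $M\ge768$, we conclude that $U(\nu)\ge\delta M^{-205}\ge\delta(c_0u)^{205}$. ∎

### C.2 Proof of Lemma 1

**A family of candidate laws.** Fix a regular conditional law of $\ell$ given $X$ under $P$. For $\gamma>0$, let $y_\gamma(x)$ be the smallest $y\in[0,1)$ such that

$$
\mathbb E_P\Big[\frac1{y+\gamma(1-\ell)}\,\Big|\,X=x\Big]\le\frac r{1-y}. \tag{18}
$$

As a function of $y$, the left side is nonincreasing and continuous with values in $[0,\infty]$. The right side is strictly increasing. The inequality holds at $y=1/(1+r)$. So $y_\gamma(x)\in[0,1/(1+r)]$ is well defined, and (18) is an equality at $y_\gamma(x)$ whenever $y_\gamma(x)>0$.

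The function $y_\gamma$ is measurable, because $y_\gamma(x)\le y$ is equivalent to (18). It is also continuous in $\gamma$. Indeed, at any fixed $y\in(0,1)$ other than $y_\gamma(x)$, the two sides of (18) differ, and their order persists under small changes of $\gamma$.

Define

$$
a_\gamma(x,\ell)=y_\gamma(x)+\gamma(1-\ell),\qquad b_\gamma(x)=\frac{1-y_\gamma(x)}r,\qquad \omega_\gamma(x)=\frac1{b_\gamma(x)}-\mathbb E_P\Big[\frac1{a_\gamma}\,\Big|\,X=x\Big].
$$

By (18), $a_\gamma>0$ almost surely under $P$. Also $\omega_\gamma\ge0$ and $\omega_\gamma y_\gamma=0$.

Let $Q_\gamma$ be the sum of the measure $P/a_\gamma$ and the measure $\omega_\gamma P_X$ placed at $\ell=1$. Since $a_\gamma(x,1)=y_\gamma(x)$,

$$
a_\gamma\,Q_\gamma=P,\qquad b_\gamma\,(Q_\gamma)_X=P_X. \tag{19}
$$

The total mass $Z_\gamma=\mathbb E_P[1/b_\gamma]$ of $Q_\gamma$ lies in $[r,1+r]$. It is continuous in $\gamma$ by dominated convergence.

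**Choice of $\gamma$.** Let $R_\gamma$ be the risk of $Q_\gamma/Z_\gamma$. Integrating the identity $a_\gamma+rb_\gamma=1+\gamma(1-\ell)$ against $Q_\gamma$ gives

$$
1+r=Z_\gamma\big(1+\gamma(1-R_\gamma)\big). \tag{20}
$$

Hence $R_\gamma$ is continuous, and $1-R_\gamma\le1/(r\gamma)$. On the other hand, $a_\gamma\le\gamma+1/(1+r)$ gives

$$
1-R_\gamma\ge\frac{1-R(P)}{1+(1+r)\gamma}.
$$

So $R_\gamma<\alpha$ for small $\gamma$, and $R_\gamma>\alpha$ for large $\gamma$. Fix $\gamma$ with $R_\gamma=\alpha$, and set

$$
Q^\star=Q_\gamma/Z_\gamma,\qquad t=1-\frac{Z_\gamma}{1+r}\in\Big[0,\frac1{1+r}\Big],\qquad h=1-y_\gamma.
$$

By (20), the factors in (5) are $a=Z_\gamma a_\gamma$ and $b=Z_\gamma b_\gamma$. By (19), these equal $dP/dQ^\star$ and $dP_X/dQ_X^\star$. Thus $F^\star=F_{t,h}$ is the likelihood ratio of one round.

**Parts 1 and 2.** The expression minimized in (1) is the KL divergence between the laws of one round under $P$ and under $Q$. Its value at $Q^\star$ is $\mathbb E_P[\log F^\star]$, which is therefore at least $I$. Conversely, the Donsker–Varadhan inequality gives $\mathbb E_P[\log F]\le I$ for every bet $F$, including $F^\star$.

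If equality holds for $F$, then $\mathbb E_P[\log(F/F^\star)]=0$, while $\mathbb E_P[F/F^\star]\le\mathbb E_{Q^\star}[F]\le1$. Since $\log y<y-1$ for $y\ne1$, this forces $F=F^\star$ almost surely.

**Part 3.** Part 2 gives $g(0)\le I$. By concavity of the logarithm,

$$
I=\mathbb E_P[\log a(X,\ell)+r\log b(X)]\le(1+r)\,\mathbb E_P\Big[\log\Big(1+\frac{t\,\xi}{1-\alpha}\Big)\Big]\le(1+r)g(0).
$$

Finally, let $Q$ be obtained from $P$ by independently resetting the loss to 1 with probability $\Delta/(1-R(P))$. Then $R(Q)=\alpha$, $Q_X=P_X$ and $dP/dQ\le1+\Delta/(1-\alpha)$. Hence $I\le\Delta/(1-\alpha)$. ∎

### C.3 Proof of Theorem 4

**Parts 1 and 2.** Let $Q$ be null. On $\{\sigma<\infty\}$, condition on the rounds up to $\sigma$. Then $W_n$ is a nonnegative supermartingale with $W_0=1$. Ville's inequality and (4) give

$$
\Pr\nolimits_Q[\tau^{\rm aux}<\infty]\le\delta\,\mathbb E_Q[\Gamma]\le\delta\big(c_0u(Q)\big)^{205}.
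$$

Adding the bound of Theorem 3 proves part 1. Part 2 is immediate from (7).

**Part 3: convergence of $I_k$.** The choice $t=\lambda(1-\alpha)/(1+r)$ and $h\equiv r/((1+r)(1-t))$ gives $F_{t,h}=e_{\lambda,0}$. Hence $I_k\ge g(0)>0$. The sequence $I_k$ is nondecreasing, and it is at most $I$ by Lemma 1.

Take $(t,h)$ from Lemma 1 and let $h^\epsilon=(1-\epsilon)h+\epsilon/2$. Under this change, $a$ and $b$ remain at least $1-\epsilon$ times their former values. The conditional expectations $\mathbb E_P[h^\epsilon\mid\mathcal P_k]$ converge almost surely to $h^\epsilon$ and lie in $[\epsilon/2,1-\epsilon/2]$. Since $t<1$, the corresponding logarithms of $a$ and $b$ are uniformly bounded. Bounded convergence gives

$$
\lim_kI_k\ge I+(1+r)\log(1-\epsilon).
$$

Letting $\epsilon\to0$ proves that $I_k\uparrow I$.

**Part 3: the seed capital.** Since $\mathbb E_P[\xi]=\Delta$ and $\xi\le1$, we have $\Pr_P[\xi\ge\Delta/2]\ge\Delta/2$. From its $\lceil2/\Delta\rceil$-th round on, a stage therefore ends with probability at least $\Delta/2$ per round. So $\mathbb E_P[T_j]\le4/\Delta$. With Jensen's inequality, this gives

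$$
\mathbb E_P[\sigma]\le\frac{820}\Delta,\qquad \mathbb E_P\Big[\log\frac1\Gamma\Big]\le205\log\frac{128}{c_0\Delta^3}. \tag{21}
$$

**Part 3: a good grid point.** Fix $k$, and let $m=2+\lceil8(1+r)(1+\Lambda)/I_k\rceil$.

For $y\in[0,1]$, the interval $[(1-1/m)y,\ (1-1/m)y+1/m]$ contains a grid value $y'$. It satisfies $y'\ge(1-1/m)y$ and $1-y'\ge(1-1/m)(1-y)$. After rounding $t$ and $h$ in this way, $a$ and $b$ remain at least $(1-1/m)^2$ times their former values.

So some bet $F$ indexed by $\mathcal G_{k,m}$ has mean logarithm $J\ge I_k-4(1+r)/m>0$. By the choice of $m$,

$$
\frac1J\le\Big(1+\frac1{1+\Lambda}\Big)\frac1{I_k}.
$$

Since $|\mathcal G_{k,m}|\le(m+1)^{k+1}$, the weight $w$ of this bet in (6) satisfies $\log(1/w)\le6k\log(m+1)$.

**Part 3: the stopping time.** The second test has stopped by the time the random walk $\sum_{i\le n}\log F(O_{\sigma+i})$ reaches $\Lambda+\log(1/\Gamma)+\log(1/w)$. The increments of this walk have mean $J$ and are at most $\log\bar F$.

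Condition on the first $\sigma$ rounds, apply Wald's identity to the truncated passage time, and remove the truncation by monotone convergence. Together with (21), this gives

$$
\mathbb E_P[\tau^{\rm aux}]\le\frac{820}\Delta+\frac{\Lambda+H}J\le\frac{820}\Delta+\frac{\Lambda+1+2H}{I_k},
$$

where

$$
H=205\log\frac{128}{c_0\Delta^3}+6k\log(m+1)+\log\bar F .
$$

By Lemma 1, $I_k\le\Delta/(1-\alpha)\le1/(1-\alpha)$. In particular, $820/\Delta\le820/((1-\alpha)I_k)$. Since also $\Lambda\ge\log2$, each of $1/\Delta$, $1/c_0$, $m+1$ and $\bar F$ is at most a constant times $2+r\Lambda/I_k$. That constant depends only on $\alpha$ and $\kappa$. This proves (8).

**Part 4.** Suppose that $\mathbb E_P[\tau]<\infty$, and let $L_n=\prod_{i\le n}F^\star(O_i)$. By Lemma 1, $L_n$ is the likelihood ratio against $Q^\star$. Hence

$$
\mathbb E_P[1/L_\tau]\le\Pr\nolimits_{Q^\star}[\tau<\infty]\le\delta.
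$$

The variable $\log F^\star$ is bounded above and has mean $I$, so it is integrable. Wald's identity and Jensen's inequality give

$$
I\,\mathbb E_P[\tau]=\mathbb E_P[\log L_\tau]\ge\Lambda.
$$

For the limit, apply this bound to $\tau^{\rm D}$. Then divide (8) by $\Lambda$, let $\delta\to0$, and finally let $k\to\infty$. ∎

### C.4 Proof of Proposition 1

**Part 1.** Suppose that $g(\rho)=I$ for some $\rho>0$. The maximum defining $g(\rho)$ is attained by upper semicontinuity. The maximizer $\lambda$ is positive because $I>0$. By Lemma 1,

$$
1+\lambda(\xi+\rho\zeta)=a(X,\ell)\prod_{j=1}^rb(\tilde X_j)\quad\text{almost surely}, \tag{22}
$$

with $a$ and $b$ as in Appendix C.2. The left side depends on $\tilde X_1$, so $b$ is not almost surely constant.

Neither is $a$. If $a_\gamma$ were almost surely equal to a constant $A$, then (18) and its equality case would give $y_\gamma=\max\{0,1-rA\}$ almost surely. Then $b$ would be constant.

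Introduce independent copies $(X',\ell')$ and $\tilde X_1'$, and take the double difference of (22) in these two arguments. The left side is additive, so its double difference is zero. The double difference of the right side is

$$
\big(a(X,\ell)-a(X',\ell')\big)\big(b(\tilde X_1)-b(\tilde X_1')\big)\prod_{j\ge2}b(\tilde X_j).
$$

The factors are independent and $b>0$, so this is nonzero with positive probability. This is a contradiction.

**Part 2.** If $z(X)$ is almost surely constant, then $\zeta=0$ and $g(\rho)\le g(0)<I$ for all $\rho$. Otherwise, apply part 1.

**Part 3.** Let $e_s^\star$ be the bet attaining $g(\rho_s)$. First-order optimality gives $\mathbb E_P[e_{\lambda,\rho_s}/e_s^\star]\le1$ for every admissible $\lambda$; this is the numeraire property used in [6].

Consider the part of $E_n$ with $\rho=\rho_s$, divided by $\prod_{i\le n}e_s^\star(O_i)$. It is a nonnegative supermartingale under $P$, so it is almost surely bounded. By the strong law of large numbers,

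$$
\limsup_n\frac{\log E_n}{n}\le\max_sg(\rho_s)\quad\text{almost surely}.
$$

Hence $\liminf_{\delta\to0}\tau^{\rm base}/\Lambda\ge1/\max_sg(\rho_s)$ almost surely. Fatou's lemma completes the proof. ∎

### C.5 Proof of Proposition 2

**Part 1.** Choose $x_0,x_1$ with $d=z(x_1)-z(x_0)>0$, and let $0<\epsilon\le\min\{d/2,\alpha,1-\alpha\}$. Under $Q_\epsilon$, let $X$ be uniform on $\{x_0,x_1\}$. Independently, let $\ell=\alpha\pm\epsilon$ with equal probabilities. This law is null, and $u(Q_\epsilon)=\epsilon/2$.

The wealth of R-Eval tends to zero almost surely, as in [18]. Indeed, fix $\lambda_1>0$. By (15) and the strong law, the wealth of the bets $\lambda\ge\lambda_1$ tends to zero uniformly. The remaining part has expectation $\Pi(\lambda<\lambda_1)$, which can be made arbitrarily small. Fatou's lemma then shows that the martingale's limit is zero.

Up to and including its stopping time, this wealth is at most $(1+\epsilon/(1-\alpha))/\delta$. By optional stopping, R-Eval certifies with probability at least $\delta/(1+\epsilon/(1-\alpha))$.

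Let $A$ be the event that, in the first $n$ rounds, all labeled inputs equal $x_1$ and all unlabeled inputs equal $x_0$. On $A$, each of these rounds has $\xi+\zeta\ge d/2$. Both R-AutoEval and R-AutoEval+ satisfy (A) with $\rho_0=1$. Their wealth on $A$ is therefore at least $(\kappa/4)(1+d/8)^n$. This exceeds $1/\delta$ for some $n$ that does not depend on $\epsilon$.

The event $A$ is independent of the losses, and its probability $p>0$ does not depend on $\epsilon$. A test that dominates both baselines thus has error at least

$$
p+\frac{(1-p)\,\delta}{1+\epsilon/(1-\alpha)}.
$$

This exceeds $\delta$ for small $\epsilon$.

**Part 2.** Let $Q$ have binary loss with risk $2/3$, and the same conditional law of $X$ given $\ell$ as $P$. Then $P$ and $Q$ have the same null sets.

Under $Q$, the process $\log_2E_n$ is a $\pm1$ random walk that moves up with probability $1/3$. Hence $\Pr_Q[\tau^{\rm base}<\infty]=2^{-j}=\delta$. A reliable test $\tau\le\tau^{\rm base}$ must therefore satisfy

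$$
\Pr\nolimits_Q[\tau<\infty,\ \tau^{\rm base}=\infty]=0.
$$

On the event $\{\tau=n<\tau^{\rm base}\}$, the conditional probability that the baseline never stops is at least $1/2$. So this event has probability zero under $Q$. It depends only on the first $n$ rounds, so it also has probability zero under $P$. Summing over $n$ proves the claim. ∎
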